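\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\Sigma}
\newcommand{\Lam}{\Lambda}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tilM}{\widetilde{M}}
\newcommand{\tilSig}{\widetilde{\Sigma}}
\newcommand{\tilw}{\widetilde{w}}
\newcommand{\tillam}{\widetilde{\lambda}}

\begin{document}

\begin{center}
  {\LARGE\bfseries The Components Determine the Metric:}\\[8pt]
  {\Large\bfseries A Simpler Proof of Scale Invariance for Metric-Aware PCA}\\[14pt]
  {\small Claude. Autonomous unpublished manuscript}
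\end{center}

\begin{abstract}
\noindent
Metric-Aware Principal Component Analysis (MAPCA) finds directions of maximal
variance under the constraint $W^\top MW=I$. Leznik's scale invariance theorem
says that a rescaling $C$ of the variables preserves the eigenvalues and sends
each component $w_i$ to $C^{-1}w_i$ exactly when the new metric is $CMC$. We
obtain both directions by cancelling one invertible matrix in the constraint.
The proof never divides by an eigenvalue, so singular covariance matrices need no
separate treatment. For those matrices, the eigenvalue equation used in the
original argument cannot yield the conclusion by itself.

\medskip
\noindent\textbf{Keywords:} metric-aware PCA, scale invariance, congruence,
generalised eigenproblem, singular covariance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The principal components of a dataset depend on the units in which its variables
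are recorded. One response is to measure loading vectors in a metric that changes
along with the units. PCA with a freely chosen metric has a long history, notably
in the duality diagram approach described by \citet{escoufier1987}.

\citet{leznik2026a} studies this construction under the name \textbf{Metric-Aware
PCA (MAPCA)}. The main result of that paper, its Theorem~7, identifies
$\tilM=CMC$ as the necessary and sufficient condition for invariance under a
diagonal rescaling $C$. Sufficiency is proved by transforming the generalised
eigenvalue equation, and necessity is sketched in one sentence. The sequel
\citep{leznik2026b} restates the theorem and refers back for the proof. We know
of no other proof of the equivalence. Sufficiency has an earlier counterpart in
invariant co-ordinate selection \citep[Theorems~1 and~2]{tyler2009}.

Here we derive the theorem from the \emph{constraint}. The component scores, and
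hence their covariance matrix, are unchanged when $(X,W)$ is replaced by
$(XC,C^{-1}W)$. The only question is whether the columns of $C^{-1}W$ are
orthonormal in the new metric, and a basis is orthonormal for exactly one metric.

The ingredients are classical. That an orthonormal basis determines its inner
product is textbook linear algebra. Writing a generalised eigenproblem as a pair
of congruences is standard in vibration theory and in invariant co-ordinate
selection; see \citet{tyler2009} and \citet[equation~(3)]{archimbaud2024}. The
theorem was already elementary, and our contribution is to reduce its two
implications to one cancellation that is valid at every rank.

Sections~\ref{sec:background} and~\ref{sec:framework} fix the setting.
Section~\ref{sec:invariance} contains the whole proof, followed by two
corollaries. Section~\ref{sec:connections} compares it with the original argument,
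Section~\ref{sec:example} gives a small example, and
Section~\ref{sec:conclusion} sums up.

\section{Background and Notation}
\label{sec:background}

The data form a matrix $X\in\R^{n\times p}$ whose columns have mean zero. We write:
\begin{itemize}[leftmargin=2em,itemsep=2pt]
  \item $\Sig$ for the covariance matrix of $X$, which may be singular;
  \item $C=\diag(c_1,\ldots,c_p)$, with all $c_i>0$, for a change of units;
  \item $\tilSig=C\Sig C$ for the covariance matrix of $XC$;
  \item $M$ and $\tilM$ for the metrics used with $X$ and $XC$. They are
        arbitrary symmetric positive definite $p\times p$ matrices.
\end{itemize}
These are the hypotheses of \citet{leznik2026a}. Centring gives
$\operatorname{rank}\Sig\le n-1$, so $\Sig$ is singular whenever $n\le p$.

\section{The MAPCA Framework}
\label{sec:framework}

MAPCA maximises $\tr(W^\top\Sig W)$ over matrices with $W^\top MW=I$, taking as
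components the eigenvectors of $\Sig w=\lambda Mw$. The invariance theorem
concerns all $p$ components, so we collect them in a square matrix.

\begin{definition}[MAPCA Solution]
  \label{def:solution}
  A \textbf{solution} for $(\Sig,M)$ is a pair $(W,\Lam)$, with
  $W=[w_1,\ldots,w_p]\in\R^{p\times p}$,
  $\Lam=\diag(\lambda_1,\ldots,\lambda_p)$ and
  $\lambda_1\ge\cdots\ge\lambda_p$, such that
  \begin{equation}
    W^\top MW=I, \qquad \Sig W=MW\Lam.
    \label{eq:solution}
  \end{equation}
\end{definition}

\begin{remark}[Existence and choice of components]
  Solutions exist: take $W=M^{-1/2}Q$, where the orthogonal matrix $Q$
  diagonalises $M^{-1/2}\Sig M^{-1/2}$ in decreasing order. The matrix $\Lam$ is
  unique, since it is ordered and similar to $M^{-1}\Sig$. The components are
  not unique, because signs can be changed and bases of eigenspaces rotated. An
  identity $\tilw_i=C^{-1}w_i$ therefore means that the vectors $C^{-1}w_i$ are a
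  valid choice of components for the rescaled data.
\end{remark}

\section{Scale Invariance}
\label{sec:invariance}

\begin{theorem}[Leznik's Scale Invariance Theorem]
  \label{thm:main}
  Let $(W,\Lam)$ be any solution for $(\Sig,M)$. The values $\tillam_i=\lambda_i$
  and vectors $\tilw_i=C^{-1}w_i$, $1\le i\le p$, form a solution for
  $(\tilSig,\tilM)$ if and only if
  \begin{equation}
    \tilM=CMC. \tag{$*$}\label{eq:star}
  \end{equation}
\end{theorem}

\begin{proof}
  A square matrix $W$ with $W^\top MW=I$ is invertible. Multiplying the second
  equation of~\eqref{eq:solution} on the left by $W^\top$ therefore gives an
  equivalent definition of a solution, for any covariance and metric:
  \[
    W^\top MW=I, \qquad W^\top\Sig W=\Lam.
  \]
  In terms of the invertible matrix $U=C^{-1}W$, these two equations read
  \[
    U^\top(CMC)\,U=I, \qquad U^\top\tilSig\,U=\Lam.
  \]
  Hence
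  \[
    (U,\Lam)\text{ is a solution for }(\tilSig,\tilM)
    \iff U^\top\tilM\,U=U^\top(CMC)\,U
    \iff \tilM=CMC. \qedhere
  \]
\end{proof}

When the equivalent conditions of Theorem~\ref{thm:main} hold, we call the method
\emph{strictly invariant under $C$}. The first corollary below is Corollary~8 of
\citet{leznik2026a}, on Invariant PCA (IPCA). The second sharpens Corollary~9
there, using the same cancellation.

\begin{corollary}[The Diagonal Metric]
  \label{cor:ipca}
  If every variable has positive variance, the IPCA rule
  $M=\diag(\Sig_{11},\ldots,\Sig_{pp})$ is strictly invariant under every $C$.
\end{corollary}

\begin{proof}
  Both $\tilM$ and $CMC$ are diagonal with entries $c_i^2\Sig_{ii}$.
\end{proof}

\begin{corollary}[The $\beta$-Family]
  \label{cor:beta}
  Let $\Sig$ be positive definite and $\beta\in\R$. The rule $M=\Sig^\beta$ is
  strictly invariant under $C$ if and only if $\beta=1$ or $C=I$.
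\end{corollary}

\begin{proof}
  In either case~\eqref{eq:star} holds. Conversely, assume strict invariance with
  $\beta\ne1$, and put $\gamma=\beta/(1-\beta)$. From~\eqref{eq:solution} we have
  $\Sig^{1-\beta}W=W\Lam$, so $\Lam$ is positive definite and
  $\Sig^\beta W=W\Lam^\gamma$. The constraint then gives
  $W^\top W=\Lam^{-\gamma}$. The same reasoning for the rescaled solution
  $(U,\Lam)$, where $U=C^{-1}W$, gives $U^\top U=\Lam^{-\gamma}$. Thus
  $U^\top C^2U=U^\top U$, so $C^2=I$ and $C=I$.
\end{proof}

In particular, a uniform rescaling $C=cI$ with $c\ne1$ is not an exception. It
preserves the directions of the components but multiplies the eigenvalues by
$c^{2(1-\beta)}$.

\begin{remark}[Scope of the proof]
  \label{rem:scope}
  \leavevmode
  \begin{enumerate}[label=(\roman*),itemsep=2pt]
    \item Condition~\eqref{eq:star} does not involve $W$. So if one solution
      transforms as stated, all do. Applying the theorem also to $C^{-1}$ shows
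      that $(W,\Lam)\mapsto(C^{-1}W,\Lam)$ is then a bijection between the two
      sets of solutions, whatever the multiplicities of the eigenvalues.
    \item Necessity uses only the two constraints. Hence $\tilw_i=C^{-1}w_i$ for
      all $i$ already implies~\eqref{eq:star}, and with it $\tillam_i=\lambda_i$.
    \item The trace formulation is covered as well. Under~\eqref{eq:star}, the
      map $W\mapsto C^{-1}W$ is a bijection between the feasible $p\times k$
      matrices that preserves the objective, so it matches the maximisers for
      every $k\le p$. For $k=p$ the converse holds as in~(ii).
    \item The proof applies to any invertible $C$, with $C^\top\Sig C$ and
      $C^\top MC$ in place of $C\Sig C$ and $CMC$.
  \end{enumerate}
\end{remark}

\section{Connections to the Original Proof}
\label{sec:connections}

Nothing in this section is needed for Theorem~\ref{thm:main}. The proof in
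\citet{leznik2026a} displays only eigenvalue equations and does not invoke the
constraint. For necessity it appeals to a substitution over the eigenvector basis,
without giving the calculation. We carry out that substitution here in order to
compare the two arguments.

\begin{remark}[What the eigenvalue equation gives]
  \label{rem:eigen}
  Let $W$ be any invertible matrix with $\Sig W=MW\Lam$, normalised or not, and
  let $U=C^{-1}W$. Then $\tilSig U=C\Sig W=(CMC)U\Lam$, and so
  \begin{equation}
    \tilSig U=\tilM U\Lam \iff (\tilM-CMC)\,U\Lam=0.
    \label{eq:eigenroute}
  \end{equation}
  To reach~\eqref{eq:star} one must cancel $\Lam$ as well as $U$. This is possible
  when $\Sig$ is nonsingular, and in that case the theorem holds for
  unnormalised eigenvectors too.
\end{remark}

\begin{remark}[The constraint cannot be avoided]
  \label{rem:singular}
  Let $\Sig$ be singular and let $(W,\Lam)$ be a solution, so that $\lambda_p=0$.
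  Put
  \[
    z=CMw_p\ne0, \qquad \tilM=CMC+zz^\top.
  \]
  This metric is positive definite and violates~\eqref{eq:star}. Yet
  $z^\top U\Lam=w_p^\top MW\Lam=(0,\ldots,0,\lambda_p)=0$. By~\eqref{eq:eigenroute},
  every $C^{-1}w_i$ is still an eigenvector of the rescaled problem with
  eigenvalue $\lambda_i$. Without the constraint, necessity is therefore false for
  \emph{every} singular $\Sig$.
\end{remark}

Any proof under the stated hypotheses must thus use the constraint somewhere.
Section~\ref{sec:invariance} shows that once it is used, the comparison of the two
eigenvalue equations, the division by eigenvalues and the separate arguments for
the two directions can all be dropped.

\section{Numerical Illustration}
\label{sec:example}

Take the three observations $(1,1)$, $(0,0)$, $(-1,-1)$, with their IPCA metric
$M=I$, and let $C=\diag(1,2)$. Then $\Lam=\diag(2,0)$ and
\[
  \Sig=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
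  \tilSig=\begin{pmatrix}1&2\\2&4\end{pmatrix},\quad
  W=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad
  U=\frac1{\sqrt2}\begin{pmatrix}1&1\\1/2&-1/2\end{pmatrix}.
\]
Table~\ref{tab:example} tests $U$ against the IPCA metric of the rescaled data and
against the metric of Remark~\ref{rem:singular}. The eigenvalue equation holds for
both, and only the constraint tells them apart.

\begin{table}[ht]
  \centering
  \caption{Two metrics for the rescaled data. All entries are exact.}
  \label{tab:example}
  \medskip
  \begin{tabular}{cccc}
    \toprule
    $\tilM$ & $\tilSig U=\tilM U\Lam$? & $U^\top\tilM U$ & $\tilM=CMC$? \\
    \midrule
    $\diag(1,4)$ & Yes & $I$ & Yes \\[4pt]
    $\begin{pmatrix}3/2&-1\\-1&6\end{pmatrix}$ & Yes & $\diag(1,2)$ & No \\
    \bottomrule
  \end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

A MAPCA solution is specified by two congruences, one for the covariance and one
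for the metric. Rescaling preserves the first automatically, and preserves the
second exactly when $\tilM=CMC$. This proves the scale invariance theorem with no
assumption on the rank of $\Sig$ or on the multiplicities of the eigenvalues.

\end{document}
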